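# A Maximum-Principle Proof of Unimodality for Ordinal-Aware Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ORCU loss of Kim, Chung, and Jang adds a log-barrier penalty on adjacent logit gaps to cross-entropy with a soft ordinal target. Their main theorem says that, at every barrier scale, the per-sample loss has a unique minimizer up to a common shift of the logits, and that this minimizer is strictly unimodal at the observed class. We give a simpler proof in three short steps. Existence follows by dropping one term from each gap. Uniqueness follows by inspecting the class where the ratio of two solutions is largest. Unimodality follows by inspecting the largest gap. The proof needs no Hessian, no multivariate convexity, and no case distinction between the branches of the barrier or the sides of the label. It also applies to other convex penalties and shows that the minimizer retains the ordering margin of the target.

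## I. Introduction

When class labels are ordered, predicted probabilities are often expected to rise toward one class and fall after it. Many losses encourage this shape by penalizing adjacent classes that appear in the wrong order. A finite penalty does not forbid violations, however, and correcting one pair can disturb the next. This raises a basic question: *why should the minimizer of such a loss be unimodal at every strength of the penalty?*

Kim, Chung, and Jang [1] proved that it is for their Ordinal loss for Calibration and Unimodality (ORCU), with the logits of one sample treated as free variables. Their main result consists of Theorems 2–4 in their Appendix IV. For every barrier scale $s>0$, the minimizer exists, is unique modulo shifts, is strictly unimodal at the label, and differs from the target by an explicit transfer of mass across each threshold.

Their proof restricts to centered logits, obtains strict convexity from a variance formula for the Hessian, and obtains coercivity from two estimates in the range of the logits. It then excludes violations on each side of the label using the constant slope of the barrier's linear branch. We work with the probabilities instead, and read the first-order condition as a flow toward the label. A larger gap carries at least as large a flow, and this observation gives both uniqueness and unimodality.

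Our **key contributions** are as follows. (i) We give a short, self-contained proof of the full theorem, using only compactness, first derivatives, and finite maxima. (ii) The same proof covers every continuously differentiable, convex, nondecreasing penalty that is sublinear at $-\infty$. (iii) It replaces the conclusion that all gaps are negative by a sharp margin independent of $s$. The appendix derives the corollaries stated in [1].

## II. Related Work

### A. Losses Promoting Unimodality

Díaz and Marathe [2] introduced the soft ordinal (SORD) targets used in ORCU. Kervadec et al. [3] introduced the log-barrier extension and bounded its duality gap, and Belharbi et al. [4] applied it to order constraints between adjacent classes. ORCU [1] combines these components. We study that loss without modifying it.

### B. Analyses of Unimodal Predictions

Yamasaki [5] studies unimodality penalties averaged over the label distribution and identifies a bias toward smoother predictions. Ben Razon et al. [6] guarantee unimodality through the architecture. These works address different questions, and the proof in [1] is the only earlier proof of the ORCU theorem that we know. We retain its first-order equation, its summation of that equation, and its idea of comparing both ends of an edge with the target. Our changes are the arguments for existence and uniqueness and the choice of the edge.

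### C. Maximum Principles on Networks

Comparing two solutions where their difference is largest is a classical technique for monotone difference equations [7]. Related uniqueness results for nonlinear networks appear in [8], [9], and monotone schemes are known to preserve monotone data [10]. We borrow this way of reasoning, but use no result from these works.

## III. Unified Proof for the ORCU Equilibrium

We first write the loss so that both sides of the label have the same form. We then prove the three parts of the theorem in order.

### A. Soft Encoding and Log-Barrier Regularization

Fix $C\ge2$ classes, a label $y$, and a probability vector $a$ with positive entries such that
$$a_1<\cdots<a_y>\cdots>a_C .$$
The SORD target $a_j\propto e^{-(j-y)^2}$ is an example. For $j\ne y$, let $j'$ be the neighbor of $j$ in the direction of $y$, so that $j\to j'$ describes the arrows
$$1\to2\to\cdots\to y\leftarrow\cdots\leftarrow C .$$
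For logits $z\in\mathbb R^C$ and $p=\operatorname{softmax}(z)$, the directed gaps and the loss are
$$
r_j=z_j-z_{j'}=\log\frac{p_j}{p_{j'}},
\qquad
\mathcal L=-\sum_{j}a_j\log p_j+\sum_{j\ne y}I(r_j).
\tag{1}
$$
The $k$-th gap of [1] is our $r_k$ for $k<y$ and our $r_{k+1}$ for $k\ge y$. The loss depends only on $p$, which ranges over the positive probability vectors and determines $z$ up to a common shift.

ORCU takes $I$ to be the log-barrier extension with scale $s>0$:
$$
I(r)=\begin{cases}
-\frac1s\log(-r), & r\le-1/s^2,\\[2pt]
sr-\frac1s\log\frac1{s^2}+\frac1s, & r>-1/s^2.
\end{cases}
\tag{2}
$$
Its derivative is $-1/(sr)$ on the first branch and $s$ on the second, so $0<I'\le s$. For every $s>0$ it has the following property, which is all that we assume below.

**(P)** *The derivative $I'$ is continuous, nonnegative, and nondecreasing, and $I(t)/t\to0$ as $t\to-\infty$.*

### B. Gradient Analysis as a Flow Balance

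Put $q_j=I'(r_j)$ for $j\ne y$, and $q_y=0$. The cross-entropy term has gradient $p-a$ with respect to $z$. Thus $\nabla_z\mathcal L=0$ reads
$$
p_j=a_j-q_j+\sum_{i:\,i'=j}q_i,\qquad j=1,\dots,C.
\tag{3}
$$
In words, class $j$ starts with mass $a_j$, sends the flow $q_j$ along its arrow, and receives the flows pointing to it. Every class other than $y$ receives at most one flow.

### C. Existence and Uniqueness

**Theorem 1 (Unique finite equilibrium).** *The loss $\mathcal L$ has a minimizer $z\in\mathbb R^C$, and it is unique up to a common shift.*

*Proof.* **Existence.** Since $p_{j'}\le1$, we have $r_j\ge\log p_j$. As $I$ is nondecreasing,
$$
\mathcal L\ \ge\ -a_y\log p_y+\sum_{j\ne y}\bigl[I(\log p_j)-a_j\log p_j\bigr].
\tag{4}
$$
Each of these $C$ terms is a continuous function of a single $p_j\in(0,1]$ and, by (P), tends to $+\infty$ as $p_j\to0$. Hence each is bounded below, and $\mathcal L\to+\infty$ at the boundary of the simplex. By compactness, $\mathcal L$ attains its minimum at a positive $p$.

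**Uniqueness.** Let $p$ and $\tilde p$ be minimizers, so both satisfy (3). Choose $j$ with the largest ratio $p_j/\tilde p_j$. Then $r_j\ge\tilde r_j$ if $j\ne y$, and $r_i\le\tilde r_i$ whenever $i'=j$. So class $j$ sends at least as much under $p$ as under $\tilde p$, and receives at most as much. By (3), $p_j\le\tilde p_j$. The largest ratio is therefore at most $1$, and since both vectors sum to $1$, they are equal. ∎

### D. Unimodality at Every Scale

Define the margin of the target by
$$\alpha=\min_{j\ne y}\log\frac{a_{j'}}{a_j}>0 .$$

**Theorem 2 (Strict unimodality with a margin).** *At the minimizer, $r_j\le-\alpha$ for all $j\ne y$. In particular, $p_1<\cdots<p_y>\cdots>p_C$.*

*Proof.* Choose $j\ne y$ with the largest gap. Then no flow exceeds $q_j$. Class $j$ sends $q_j$ and receives at most one flow, so $p_j\le a_j$. Class $j'$ receives at least $q_j$ and sends $q_{j'}\le q_j$, so $p_{j'}\ge a_{j'}$. Hence the largest gap satisfies
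$$r_j=\log\frac{p_j}{p_{j'}}\le\log\frac{a_j}{a_{j'}}\le-\alpha.\qquad∎$$

### E. Redistribution Across Thresholds

Write $F_p(k)=p_1+\cdots+p_k$.

**Theorem 3 (Cumulative identity).** *At the minimizer, for $1\le k<C$,*
$$
F_p(k)=\begin{cases}F_a(k)-q_k,&k<y,\\ F_a(k)+q_{k+1},&k\ge y.\end{cases}
$$
*For ORCU, each of these flows lies in $(0,s]$.*

*Proof.* Sum (3) over $j\le k$. All flows within $\{1,\dots,k\}$ cancel, leaving the one between $k$ and $k+1$. For (2), we have $0<I'\le s$. ∎

This completes the proof of the main theorem of [1].

## IV. Results and Analyses

### A. Comparison with the Original Proof

Table I lists what each proof needs.

**Table I. Ingredients of the two proofs.**

| Claim | Kim, Chung, and Jang [1] | This paper |
|---|---|---|
| Existence | Centered logits; separate bounds on the two loss terms by the logit range, with an auxiliary constant | The termwise bound (4) |
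| Uniqueness | Hessian as a variance; strict convexity on a subspace; convexity of the penalty term | The largest ratio |
| Unimodality | Three-case coordinate formula; a contradiction on each side of $y$, using $I'=s$ at violations | The largest gap |
| Cumulative identity | Summation | The same summation |

The original unimodality argument is already short, but it needs the linear branch to make the flow on a violating edge maximal. Choosing the largest gap makes the flow maximal automatically. This removes both the contradiction and the dependence on formula (2). Uniqueness then comes from the same kind of comparison, so no separate convexity argument is needed.

### B. Further Consequences

**Other penalties:** Property (P) holds for SoftPlus, which appears in the ablation study of [1], and for the squared hinge. Both therefore give a unique, strictly unimodal minimizer at every positive weight.

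**The linear branch:** The SORD target has $\alpha=1$, so every optimal gap is at most $-1$. For $s\ge1$, including the value $s=3$ used for images in [1], all optimal gaps lie in the logarithmic branch of (2).

**Sharpness of the margin:** As $s\to\infty$, the ORCU minimizer tends to $a$ (Corollary 4). Thus $\alpha$ is the largest margin valid at every scale.

## V. Discussion and Conclusion

The ORCU theorem follows from one termwise bound and two applications of a maximum principle. The proof shows that unimodality of the optimum is inherited from the target through the monotonicity of $I'$, whatever the particular form of the barrier. As in [1], the result concerns the free logits of a single sample. It makes no claim about the calibration or unimodality of a trained network on new inputs.

---

# Appendix

## I. Overview

Nothing here is needed for Theorems 1–3. **Section II** recovers the corollaries of [1] and its large-$s$ estimate. **Section III** recovers its intermediate statements on convexity and coercivity. Throughout, $I$ is the barrier (2).

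## II. Structure of the Equilibrium

Let $p$ be the minimizer.

### A. Concentration and Ranked Probability Score

The next two corollaries follow as in [1].

**Corollary 1 (Concentration at the label).** *Every proper interval of classes containing $y$ has more mass under $p$ than under $a$. In particular, $p_y>a_y$.*

*Proof.* Sum (3) over the interval. No flow leaves it, and the one or two flows entering it are positive. ∎

**Corollary 2 (Improved ranked probability score).** *Let $t_k=\mathbf 1[y\le k]$ and $\operatorname{RPS}(p)=\sum_{k<C}(F_p(k)-t_k)^2$. If $d_k$ is the flow between $k$ and $k+1$, then*
$$\operatorname{RPS}(a)-\operatorname{RPS}(p)=\sum_{k<C}d_k\bigl(2|F_a(k)-t_k|-d_k\bigr)>0.$$

*Proof.* Theorem 3 gives $|F_p(k)-t_k|=|F_a(k)-t_k|-d_k$ with $d_k>0$. Square and sum. ∎

### B. Distance from the Target

The next bound adds the reverse divergence to the one in [1]. As there, it uses $-rI'(r)\le1/s$, the inequality behind the duality-gap bound of [3].

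**Corollary 3 (Symmetric KL bound).**
$$D_{\mathrm{KL}}(a\|p)+D_{\mathrm{KL}}(p\|a)<\frac{C-1}{s}.$$

*Proof.* Multiply (3) by $\log(p_j/a_j)$, sum over $j$, and collect the coefficient of each flow:
$$
\sum_j(p_j-a_j)\log\frac{p_j}{a_j}
=\sum_{j\ne y}q_j\Bigl(\log\frac{a_j}{a_{j'}}-r_j\Bigr).
$$
The left side is the sum of the two divergences. On the right, $q_j\log(a_j/a_{j'})<0$ and $-q_jr_j\le1/s$. ∎

Applying Pinsker's inequality $D_{\mathrm{KL}}(u\|v)\ge\frac12\|u-v\|_1^2$ to both divergences gives $\|p-a\|_1<\sqrt{(C-1)/s}$.

**Corollary 4 (Explicit large-scale estimate).** *For all $s>0$ and all $j$, $|p_j-a_j|\le2/(s\alpha)$. If $a_{\min}=\min_ja_j$ and $s\ge2/(\alpha a_{\min})$, then*
$$\|\log p-\log a\|_2\le\frac{4\sqrt C}{s\,\alpha\,a_{\min}}.$$

*Proof.* By Theorem 2, every flow is at most $I'(-\alpha)\le1/(s\alpha)$. Each class sends at most one flow and receives at most two, which gives the first bound. Under the condition on $s$, we also get $p_j\ge a_j-1/(s\alpha)\ge a_{\min}/2$. The second bound follows from $|\log p_j-\log a_j|\le|p_j-a_j|/\min(p_j,a_j)$. ∎

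## III. Convexity and Coercivity

**Proposition 1 (Geometry in centered logits).** *On $\mathcal H=\{z:\sum_jz_j=0\}$, the loss $\mathcal L$ is strictly convex and coercive.*

*Proof.* Distinct $z,\tilde z\in\mathcal H$ give distinct $p,\tilde p$, and
$$
\langle\nabla\mathcal L(z)-\nabla\mathcal L(\tilde z),\,z-\tilde z\rangle
=\sum_j(p_j-\tilde p_j)\log\frac{p_j}{\tilde p_j}
+\sum_{j\ne y}(q_j-\tilde q_j)(r_j-\tilde r_j)>0,
$$
because $\log$ is strictly increasing and $I'$ is nondecreasing. So the derivative of $\mathcal L$ is strictly increasing along every line in $\mathcal H$, which is strict convexity. If $\|z\|\to\infty$ in $\mathcal H$, then $\min_jp_j\le\exp(\min_jz_j-\max_jz_j)\to0$, and (4) gives $\mathcal L\to+\infty$. ∎
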